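\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{microtype}
\usepackage[space]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Zb}{\mathbb{Z}_b}

\begin{document}

\title{Secure Index Coding: The Alphabet Cost of Deterministic Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error index codes that perfectly hide each unknown message from an eavesdropper holding any $t$ of $m$ uniform messages. Whenever such a code exists, a deterministic one is known to exist over an alphabet of size $O(m)$. We prove that this size is optimal up to a polylogarithmic factor, even when the first code is binary. For some $t=\Theta(\log m)$, we construct instances that have a binary code with a private random key, while every deterministic code, linear or not, needs an alphabet of size $\Omega(m/\log^4 m)$. Over alphabets of bounded size, a private key can raise the largest tolerable $t$ from $0$ to $\Omega(m)$. Both results follow from a structure theorem for the secure codes of our instances over small alphabets. The instances are non-explicit and may have exponentially many receivers.
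\end{abstract}

\section{Introduction}
An index code is a single broadcast from which several receivers, each holding some of the sender's $m$ messages, recover the messages they want. The code is \textit{weakly secure at level $t$} if an eavesdropper who hears the broadcast and holds any $t$ messages learns nothing about any other single message~\cite{dau}.

Ong, Vellambi, Yeoh, Kliewer, and Yuan~\cite{ong} proved that such a code exists exactly when every receiver holds more than $t$ messages. Their code is deterministic, so they concluded that a random key known only to the sender is not useful against this eavesdropper. Their construction uses a maximum-distance-separable (MDS) code, and hence a field with about $m$ elements. In this work, we ask whether a key can be removed at a much smaller cost in alphabet size. We show that, in general, it cannot.

\subsection{Contributions and related work}
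We obtain three results.

\subsubsection{A nearly tight lower bound on the alphabet size}
We give instances with a random \emph{binary} code secure at a level $t=\Theta(\log m)$, for which every deterministic code secure at that level has alphabet size $\Omega(m/\log^4m)$ (Corollary~\ref{cor:alphabet}).

Classical bounds on orthogonal arrays~\cite{hss} already show that some instances need large alphabets. Those bounds constrain random codes as well, so they do not measure the cost of removing a key. Nor can this cost be seen within the linear codes studied by Dau, Skachek, and Chee~\cite{dau}, because a key can be removed from a linear code without changing the field~\cite[Theorem~2]{ong}.

\subsubsection{Random vs deterministic codes over small alphabets}
For $q_0\geq2$ and $m$ at least a constant times $q_0^7$, we give instances with a random binary code secure at level $\Omega(m/(q_0\log^3q_0))$, and with no deterministic code secure even at level~$1$ over any alphabet of size at most $q_0$ (Corollary~\ref{cor:level}). This level is optimal up to a factor $O(\log^3q_0)$. Both impossibility results persist if the sender may toss any fixed number of fair coins.

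Keys that are shared with the receivers were studied in~\cite{mojahedian,liu}. For the related problem of private index coding, Narayanan et al.~\cite{narayanan} showed that private randomness leaves the asymptotic rate region unchanged, and left its role under zero error and zero leakage open. We know of no earlier lower bound on the alphabet needed to remove a private key.

\subsubsection{Structure of secure index codes}
Our receivers express the functional dependencies among the coordinates of a random set $\D$ of $b$-ary words. Under the conditions \eqref{eq:Q} and \eqref{eq:adm} on the alphabet size $q$ and the security level, we show that $q=b^k$ for an integer $k$. Moreover, the message vectors consistent with any codeword lie in a relabelled copy of $\D^k$ (Theorem~\ref{thm:structure}). A congruence built into $\D$ then excludes deterministic codes.

Dependence and independence constraints are known to force algebraic structure on representations of matroids~\cite{matus}. There, all ranks are prescribed, whereas here only small sets of messages are required to be independent. It is also known that distributions with bounded independence can be supported on random sets~\cite{austrin}, and on words whose weights obey a congruence~\cite{boppana}. Our random codes combine these two ideas. The main new step is the converse.

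\section{Problem Definition and Notation}
We use the model of~\cite{ong}, except that the alphabet need not be a field. Write $[m]\triangleq\{1,\dotsc,m\}$, and take $\log$ to base~$2$. The messages $X=(X_1,\dotsc,X_m)$ are independent and uniform on a set $\Sigma$ of size $q\geq2$. An instance has $n$ receivers. Receiver $j$ knows $X_{\mathcal K_j}$ and wants $X_{\mathcal W_j}$, where $\mathcal W_j\not\subseteq\mathcal K_j$. Let $K_{\min}\triangleq\min_j|\mathcal K_j|$.

\begin{definition}[Secure index code]
A \textit{random index code} has a codeword $C=f(X,Y)$, where the key $Y$ is finite-valued, independent of $X$, and known only to the sender. For each $j$, $X_{\mathcal W_j}$ must be a function of $(C,X_{\mathcal K_j})$. The code is \textit{deterministic} if $Y$ is constant. It is \textit{secure at level} $t<m$ if $X_i$ is independent of $(C,X_{\mathcal A})$ whenever $|\mathcal A|=t$ and $i\notin\mathcal A$.
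\end{definition}

We place no limit on the codelength. By~\cite[Theorem~1]{ong} and its proof, a code secure at level $t$ can exist only if $t<K_{\min}$. In that case, Reed--Solomon codes give a deterministic one over every field with at least $m$ elements.

A distribution on $\Sigma^m$ is \textit{$s$-wise uniform} if any $s$ of its coordinates are independent and uniform. A set of vectors is \textit{decodable} if, for every $j$, any two of its members that agree on $\mathcal K_j$ also agree on $\mathcal W_j$. We write $a=(1\pm\eta)a'$ for $|a-a'|\leq\eta a'$.

\section{Fundamental Properties}
We first translate codes into distributions. For deterministic codes, this is essentially the correspondence between resilient functions and large sets of orthogonal arrays~\cite{stinson}.

\begin{lemma}\label{lem:dist}
(a) If a code is secure at level $t$, then the distribution of $X$ given any value of $C$ is $(t+1)$-wise uniform and has a decodable support.

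(b) If some $(t+1)$-wise uniform distribution $\mu$ on $\Sigma^m$ has rational probabilities and a decodable support, then some code over $\Sigma$ with a uniform key is secure at level $t$.
\end{lemma}

\begin{IEEEproof}
(a) Security at level $t$ implies security at all lower levels~\cite[Lemma~1]{ong}, so the chain rule gives uniformity. A receiver cannot distinguish two vectors in the support that agree on its side information, which gives decodability.

(b) Identify $\Sigma$ with an abelian group. Use a uniform key to generate $Z\sim\mu$, and send $C=X-Z$. Then $C$ is independent of $Z$, so the distribution of $X$ given $C$ is a translate of $\mu$. Translation preserves both properties of $\mu$.
\end{IEEEproof}

The next example shows how divisibility can prevent deterministic encoding.

\begin{example}\label{ex:hadamard}
Let $m=11$ and $q=2$. For every six messages, let some receiver know them and want the rest. The $(11,12,6)$ Hadamard code is decodable, and the uniform distribution on it is pairwise uniform. So a random code is secure at level~$1$.

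Suppose that a deterministic code were secure at level~$1$. The preimage of a codeword has minimum distance at least $6$, and so at most $12$ elements by the Plotkin bound. It has at least $12$ elements, because the functions $1,(-1)^{x_1},\dotsc,(-1)^{x_{11}}$ are orthogonal on it. This is impossible, as $12\nmid2^{11}$.
\end{example}

Example~\ref{ex:hadamard} treats one alphabet only. The following proposition limits how far any such example can go.

\begin{proposition}\label{prop:upper}
A deterministic linear code over $\mathbb F_q$ that is secure at level~$1$ exists if (i) $q\leq m$ and $K_{\min}\geq4m/q$, or if (ii) $q=2$ and $n\leq2^{K_{\min}}/(16m^2)$.
\end{proposition}

\begin{IEEEproof}
It suffices to find a matrix with $m$ pairwise linearly independent columns whose row space $\mathcal L$ is decodable. The sender then broadcasts the coset $X+\mathcal L$.

(i) Let $q^\ell\leq m<q^{\ell+1}$, and choose $E\subseteq\mathbb F_q$ of size $\lceil m/q^\ell\rceil$. As columns, take $m$ distinct vectors $(1,v,v_1^2+a)$ with $v\in\mathbb F_q^\ell$ and $a\in E$. For each $a$, a non-trivial combination of the rows is a non-zero polynomial in $v$ of degree at most~$2$. So a non-zero vector in $\mathcal L$ has at most $2q^{\ell-1}|E|<4m/q$ zeros, and cannot vanish on any $\mathcal K_j$.

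(ii) Take a uniformly random binary matrix with $s=\lceil2\log m\rceil+2$ rows. Some two columns are dependent with probability at most $m^22^{1-s}\leq1/2$. The columns in some $\mathcal K_j$ fail to span $\mathbb F_2^s$ with probability less than $n2^{s-K_{\min}}\leq1/2$.
\end{IEEEproof}

\section{Construction of the Instances}
Fix coprime integers $b,d\geq2$, and let $\eta\triangleq10^{-3}$. The main case is $(b,d)=(2,3)$. Let $c>0$ be sufficiently small in terms of $b$ and $d$. In this section and the next, constants in $O(\cdot)$ depend on $b$ and $d$ but not on $c$. We assume that $1\leq t\leq m/2$ and
\begin{equation}
Q\triangleq\frac{c\,m}{t\log^3(m/t)}\geq2. \label{eq:Q}
\end{equation}
In particular, $m\geq2/c$ is large.

\begin{definition}
A \textit{dictionary} is a set $\D\subseteq\Zb^m$, and its members are \textit{words}. The instance $I(\D)$ has a receiver that knows $X_{\mathcal K}$ and wants $X_i$ for every $\mathcal K\subseteq[m]$ and $i\notin\mathcal K$ such that any two words that agree on $\mathcal K$ also agree at $i$.
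\end{definition}

Let $\omega[i]$ be the $i$-th symbol of a word $\omega$. For a tuple $w\in\D^u$, let $w[i]\triangleq(w_1[i],\dotsc,w_u[i])$.

A partition $\pi$ of $\D$ \textit{joins} two distinct words if they share a block. A word is \textit{active} in $\pi$ if it is joined to another word. The \textit{rank} of $\pi$ is $|\D|$ minus the number of blocks. Thus, a partition of rank $s$ is generated by $s$ pairs of words that form a forest. Let $F(\pi)$ be the set of coordinates at which all joined pairs agree.

\begin{definition}
A \textit{test of arity $u$} is a sequence of Boolean formulas $\Phi_1,\dotsc,\Phi_m$ in $u$ variables over $\Zb$. Each formula has at most $u$ occurrences of atoms, and each atom equates a variable with a variable or a constant. A tuple $w\in\D^u$ \textit{passes} if $w[i]$ satisfies $\Phi_i$ for all $i$.
\end{definition}

Given $H\subseteq\D$, define a random map $\xi_i:\D\to\Zb$ by setting $\xi_i(\omega)=\omega[i]$ for $\omega\in H$, and choosing all other values independently and uniformly. For a given test, let
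\begin{equation*}
p_H(w)\triangleq\prod_{i\in[m]}\Pr\big[(\xi_i(w_1),\dotsc,\xi_i(w_u))\text{ satisfies }\Phi_i\big].
\end{equation*}
This is the probability that $w$ passes after the words outside $H$ are redrawn. Property~(P4) below says that, once a few words are frozen, no tuple passes by a large coincidence.

\begin{lemma}\label{lem:dict}
There is a dictionary $\D$ of size $N$, with $\ln(2dN)=O(t\log(m/t))$, that has the following properties.
\begin{itemize}[leftmargin=2.4em]
\item[(P1)] The number $n_0(\omega)$ of zeros in each word satisfies $b\,n_0(\omega)\equiv m-1\pmod d$.
\item[(P2)] Some $(t+1)$-wise uniform distribution with rational probabilities is supported in $\D$.
\item[(P3)] If $\pi$ has rank $s$ and $b^s\leq2bQ$, then $|F(\pi)|=(1\pm\eta)mb^{-s}$.
\item[(P4)] Let $u,\lambda$ be positive integers with $u\lambda\ln(2dN)\leq m/2$. For every test of arity $u$, there is a set $H$ of $O(\lambda u^2\log2u)$ words such that $p_H(w)\geq e^{-m/\lambda}$ for every tuple $w$ that passes.
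\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal B\subseteq\Zb^m$ consist of all vectors that obey the congruence in (P1), which fixes $n_0$ modulo $d$. Let $\zeta\neq1$ be a $d$-th root of unity. The Fourier coefficients of the function on $\Zb$ that equals $\zeta$ at $0$ and $1$ elsewhere are $(b-1+\zeta)/b$ and $(\zeta-1)/b$. Since $b$ and $d$ are coprime, their moduli are at most some $\kappa=\kappa(b,d)<1$. Expanding the indicator of $\mathcal B$ in roots of unity shows that $\mathcal B$ has density at least $1/d-\kappa^m\geq1/(2d)$. It also shows that each non-trivial character of $\Zb^m$ has a mean of modulus at most $2d\kappa^m$ on $\mathcal B$.

Let $\mathcal X$ be the set of characters that depend on at most $t+1$ coordinates, and let $R\triangleq|\mathcal X|$. Then $R\geq m$ and $\ln R=O(t\log(m/t))=O(cm)$, so $2d\kappa^m\leq1/(6R)$.

Draw $N=R^4$ words independently and uniformly from $\mathcal B$. An event involving $j$ specified draws has probability at most $(2d)^j$ times its probability under uniform draws from $\Zb^m$. Property~(P1) holds by construction. We show that each other property fails with a probability that tends to $0$ as $c\to0$.

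(P2) We correct small Fourier coefficients, in the spirit of~\cite{agm}. By Hoeffding's inequality, except with probability $4R^2e^{-R^2/288}$, the mean of $\chi\bar\psi$ over the draws has modulus at most $1/(3R)$ for all distinct $\chi,\psi\in\mathcal X$. The Gram matrix $\Gamma$ of $\mathcal X$ is then within $1/3$ of the identity in the $\ell_1$ operator norm.

Let $e_0$ be the unit vector of the trivial character. The solution of $\Gamma a=e_0$ satisfies $\|a-e_0\|_1\leq1/2$. Hence, $\varphi\triangleq\operatorname{Re}\sum_\chi a_\chi\chi\geq1/2$. As $\mathcal X$ is closed under conjugation, the weights $\varphi/N$ form a distribution on the draws under which every non-trivial $\chi\in\mathcal X$ has mean zero. So it is $(t+1)$-wise uniform. Such distributions form a non-empty rational polytope, which has a rational point.

(P3) Fix a forest with $s\geq1$ edges on the indices of the draws. For uniform draws, the number of coordinates at which all $s$ pairs agree is binomial with mean $mb^{-s}$. By the Chernoff bound, it leaves the stated range with probability at most $2\exp(-\eta^2m/(6bQ))$. Since $s=O(\log(m/t))$, the union bound and the change of distribution cost a factor
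\begin{equation*}
\textstyle\sum_s(2dN)^{2s}=\exp\big(O(t\log^2(m/t))\big).
\end{equation*}
This suffices, because $m/Q=t\log^3(m/t)/c$. The case $s=1$ also shows that the draws are distinct.

(P4) Fix $u$ and $\lambda$. Up to equivalence, there are at most $e^{m\Lambda}$ tests, where $\Lambda=O(u\log2u)$. Let $\ell\triangleq\lceil2\lambda(\Lambda+1)\rceil$. Suppose that no set of at most $\ell u$ words serves as $H$ for some test. Then we can successively choose passing tuples $w^1,\dotsc,w^\ell$ with $p_{H_j}(w^j)<e^{-m/\lambda}$, where $H_j$ consists of the words in $w^1,\dotsc,w^{j-1}$.

Fix the test and the indices of the draws in these tuples. For uniform draws, $p_{H_j}(w^j)$ is the conditional probability that $w^j$ passes, given the earlier tuples. So the chosen indices form such a sequence with probability at most $e^{-\ell m/\lambda}$. The total failure probability is therefore at most
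\begin{equation*}
e^{m\Lambda}(2dN)^{\ell u}e^{-\ell m/\lambda}\leq e^{m\Lambda-\ell m/(2\lambda)}\leq e^{-m}.
\end{equation*}
Finally, there are at most $m^2$ choices of $(u,\lambda)$.
\end{IEEEproof}

\section{Existence and Structure of Secure Index Codes}
We call a pair of integers $q\geq2$ and $r\geq1$ \textit{admissible} if
\begin{equation}
q\leq Q\quad\text{and}\quad\Big(\frac{c\,m}{rq}\Big)^r\geq q^6. \label{eq:adm}
\end{equation}

\begin{theorem}\label{thm:structure}
Assume \eqref{eq:Q}, and consider the instance $I(\D)$, with $\D$ as in Lemma~\ref{lem:dict}.
\begin{itemize}[leftmargin=1.8em]
\item[(a)] For every $k\geq1$, some code with a uniform key and alphabet size $b^k$ is secure at level $t$.
\item[(b)] Let $(q,r)$ be admissible, and let a (random or deterministic) code over an alphabet $\Sigma$ of size $q$ be secure at level $2r-1$. Then $q=b^k$ for an integer $k$. Moreover, if $S$ is the support of $X$ given any value of $C$, there are bijections $g_i:\Sigma\to\Zb^k$ and a map $\beta:S\to\D^k$ such that
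\begin{equation}
\beta(y)[i]=g_i(y_i)\quad\text{for all }y\in S,\ i\in[m]. \label{eq:structure}
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The set $\D$ is decodable by definition. Part~(a) follows from Lemma~\ref{lem:dist}(b), applied to $k$ independent copies of the distribution in (P2).

For part~(b), fix a value of $C$. Let $\nu$ be the conditional distribution of $X$, and let $Z\sim\nu$. By Lemma~\ref{lem:dist}(a), $\nu$ is $2r$-wise uniform and $S$ is decodable.

Let $A(y,z)\triangleq\{i:y_i=z_i\}$. For $y,z\in S$, let $\Pi(y,z)$ be the partition of $\D$ that groups words by their restrictions to $A(y,z)$. If $i\notin A(y,z)$, then no receiver knows exactly $X_{A(y,z)}$ and wants $X_i$. So some two words agree on $A(y,z)$ and differ at $i$. Therefore,
\begin{equation}
A(y,z)=F(\Pi(y,z)). \label{eq:closed}
\end{equation}
This is the closure property of agreement sets from database theory~\cite{beeri}, and it is our only use of decodability.

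We collect six facts. We then establish \eqref{eq:structure} approximately (Step~1), exactly for many vectors and most coordinates (Step~2), for all vectors (Step~3), and for all coordinates (Step~4).

\smallskip
(F1) \textit{For fixed $y\in\Sigma^m$ and $E\subseteq[m]$, the size of $A(y,Z)\cap E$ is within $\eta m/q$ of $|E|/q$, except with probability $\epsilon\triangleq48c\,\eta^{-2}q^{-6}$.}

For even $\tau\geq4$, a sum of $\tau$-wise independent $[0,1]$-valued variables deviates from its mean $\mu$ by at least $\Delta$ with probability at most $8((\tau\mu+\tau^2)/\Delta^2)^{\tau/2}$~\cite[Lemma~2.3]{br}. For $\tau=2$, the same bound follows from Chebyshev's inequality. Take $\tau=2r$. Since $\mu\leq m/q$ and $r\leq m/q$, the bound is at most $8(6rq/(\eta^2m))^r$, which is at most $\epsilon$ by \eqref{eq:adm}.

\smallskip
(F2) \textit{For every $G\subseteq S$,}
\begin{equation*}
\frac1q\sum_{i,v}\big(\nu(G\mid Z_i=v)-\nu(G)\big)^2\leq\nu(G)(1-\nu(G)).
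\end{equation*}
This is Bessel's inequality, since zero-mean functions of different coordinates of $Z$ are orthogonal.

\smallskip
Call $(y,z)\in S^2$ \textit{normal} if $|A(y,z)|=(1\pm\eta)m/q$. For each $y\in S$, the pair $(y,Z)$ is normal except with probability $\epsilon$.

(F3) \textit{The partitions of all normal pairs have the same rank $k\geq1$. It satisfies $qb^{-k}=1\pm3\eta$ and $b^{k+1}\leq2bQ$.}

Let $s_0$ be the largest integer with $b^{s_0}\leq2bQ$. A partition $\pi$ of rank at least $s_0$ has a refinement of rank $s_0$, so (P3) gives $|F(\pi)|\leq(1+\eta)m/(2Q)<(1-\eta)m/q$. By \eqref{eq:closed}, a normal pair thus has a rank $k<s_0$. Now (P3) gives $qb^{-k}=1\pm3\eta$, which determines $k$.

\smallskip
(F4) \textit{For fixed $y\in S$, the partition $\Pi(y,Z)$ joins two given words with probability at most $\epsilon$.}

By (P3), the two words differ on at least $m/3$ coordinates. If they are joined, $A(y,Z)$ misses all of these. Now apply (F1).

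\smallskip
(F5) \textit{Let $(y,z)$ be normal, and let $w,w'\in\D^k$ satisfy $w[i]=w'[i]$ for at least $2m/(3q)$ coordinates $i\in A(y,z)$. Then}
\begin{equation*}
A(y,z)\subseteq\{i:w[i]=w'[i]\}.
\end{equation*}
\textit{Equality holds if the words of $w'$ are distinct and none of them occurs in $w$.}

Suppose that $w_s$ and $w'_s$ lay in different blocks of $\Pi(y,z)$. Merging the two blocks would give a partition $\pi$ of rank $k+1$ with $|F(\pi)|\geq2m/(3q)>(1+\eta)mb^{-k-1}$, contrary to (P3). This proves the inclusion. Under the extra assumption, the $k$ pairs $\{w_s,w'_s\}$ form a forest, so they generate $\Pi(y,z)$. Equality then follows from \eqref{eq:closed}.

\smallskip
Given $H$, let $U_i(\pi)$ be the event that $\xi_i$ is constant on each block of $\pi$.

(F6) \textit{If $\pi$ has rank $k$ and joins no two words of $H$, then $U_i(\pi)$ is a coset of a subgroup of $\Zb^{\D\setminus H}$, and has probability $b^{-k}$. For $\omega\notin H$, it depends on $\xi_i(\omega)$ if and only if $\omega$ is active.}

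Indeed, a block of size $j$ with at most one word of $H$ is constant with probability $b^{1-j}$. We will also use that two different cosets of equal size share at most half of their elements.

\smallskip
Every application of (P4) below has $u\lambda=O(q\log^2q)$. By \eqref{eq:Q}, $u\lambda\ln(2dN)=O(cm)$, so its hypothesis holds. Also, multiplying $\epsilon$ by $O(q^5)$ and by a fixed power of $\log q$ gives $O(c)$, which is as small as we wish.

\smallskip
\textit{(Step 1: An approximate labelling.)}
Let
\begin{equation*}
J\triangleq2\lceil q\ln(2q/\eta)\rceil,\qquad\theta\triangleq\eta/(2kJ^2).
\end{equation*}
For $x\in S$, let $T(x)$ be the set of words $\omega$ for which
\begin{equation*}
\Pr[(x,Z)\text{ is normal and }\omega\text{ is active in }\Pi(x,Z)]\geq\theta.
\end{equation*}
A partition of rank $k$ has at most $2k$ active words. Hence, $|T(x)|\leq2k/\theta=O(q^2\log^4q)$.

Say that $z$ is \textit{matched} to $x$ if the non-singleton blocks of $\Pi(x,z)$ are $k$ pairs, each with exactly one word in $T(x)$. In that case, let $\sigma(x,z)$ list these $k$ words of $T(x)$ according to a fixed order on $\D$, and let $\alpha(x,z)\in\D^k$ list their partners.

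Draw $Z^0,Z^1,\dotsc,Z^J$ independently from $\nu$, and let $\pi_a\triangleq\Pi(Z^0,Z^a)$. Call a coordinate $i$ \textit{full} if every symbol occurs at least twice among $Z^1_i,\dotsc,Z^J_i$. Each coordinate is full with the same probability, which is at least $1-\eta$. For full $i$, let $a(i,v)$ and $a'(i,v)$ be the first two indices $a\geq1$ with $Z^a_i=v$.

Define a test of arity $2kJ$ whose variables form $J$ lists of $k$ pairs. For full $i$, the formula $\Phi_i$ states that, for some $v\in\Sigma$, every pair in the lists $a(i,v)$ and $a'(i,v)$ has equal entries. It has $2kq$ atoms. For other $i$, the formula is always true. Take $H$ from (P4) with $\lambda=1/\eta$, so that $|H|=O(q^2\log^5q)$. Note that the test and $H$ depend only on $Z^1,\dotsc,Z^J$.

With probability at least $1-2\eta$, all of the following hold:
\begin{itemize}[leftmargin=2.2em]
\item[(i)] every pair $(Z^0,Z^a)$ with $a\in[J]$ is normal;
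\item[(ii)] no $\pi_a$ joins two words of $H$, or two words of $T(Z^0)$;
\item[(iii)] any word active in $\pi_a$ and $\pi_{a'}$, with $a\neq a'$, is in $T(Z^0)$.
\end{itemize}
Indeed, (i) fails with probability at most $J\epsilon$. For (ii), apply (F4), conditioning on $Z^1,\dotsc,Z^J$ for $H$, and on $Z^0$ for $T(Z^0)$. The failure probability is $O(Jq^4\log^{10}q)\,\epsilon=O(c)$. Conditioning on $(Z^0,Z^a)$ shows that (i) holds and (iii) fails with probability at most $2kJ^2\theta=\eta$.

Assume (i)--(iii), and let $w$ list generating forests of $\pi_1,\dotsc,\pi_J$. This tuple passes the test, as we may take $v=Z^0_i$ in $\Phi_i$. For full $i$, let $m_i$ count the symbols $v$ that violate
\begin{equation}
U_i(\pi_{a(i,v)})=U_i(\pi_{a'(i,v)}), \label{eq:same}
\end{equation}
and let $m_i=0$ for other $i$. By (F6), the factor of $p_H(w)$ at a full coordinate is at most $b^{-k}(q-m_i/2)$. So, by (F3), the $i$-th factor is at most $\exp(3\eta-m_i/(2q))$ for every $i$. Since $p_H(w)\geq e^{-\eta m}$, we obtain
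\begin{equation}
\textstyle\sum_im_i\leq8\eta qm. \label{eq:few}
\end{equation}

Suppose that \eqref{eq:same} holds. By (F6), the two partitions have the same active words outside $H$. By (iii), these words lie in $T(Z^0)$. By (ii), each non-singleton block then consists of one word of $T(Z^0)\setminus H$ and one word of $H\setminus T(Z^0)$. The event in \eqref{eq:same} sets $\xi_i$ of the former word to the $i$-th symbol of the latter. So $x=Z^0$, $z=Z^{a(i,v)}$, and $z'=Z^{a'(i,v)}$ satisfy
\begin{equation}
\begin{gathered}
z\text{ and }z'\text{ are matched to }x,\quad\sigma(x,z)=\sigma(x,z'),\\
\alpha(x,z)[i]=\alpha(x,z')[i].
\end{gathered}\label{eq:match}
\end{equation}

Now choose $(i,v)$ uniformly and independently of the samples. By \eqref{eq:few}, with probability at least $1-11\eta$, $i$ is full and \eqref{eq:match} holds. Conditioned on $i$ being full, $(i,v)$ is still uniform, $z$ and $z'$ are independent draws from $\nu(\cdot\mid Z_i=v)$, and $x$ is independent of all these. We can therefore fix $x\in S$ such that \eqref{eq:match} has probability at least $1-11\eta$ over $(i,v,z,z')$ drawn in this way.

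Let $G_\sigma$ be the set of vectors $z$ matched to $x$ with $\sigma(x,z)=\sigma$. By (F2),
\begin{equation*}
1-11\eta\leq\sum_\sigma\mathbb E_{i,v}\,\nu(G_\sigma\mid Z_i=v)^2\leq\max_\sigma\nu(G_\sigma)+\frac1m.
\end{equation*}
Fix $\sigma$ with $\nu(G_\sigma)\geq1-12\eta$, and write $\alpha(z)\triangleq\alpha(x,z)$ on $G_\sigma$. The words of $\alpha(z)$ are distinct, and each is joined in $\Pi(x,z)$ to a word of $\sigma$. So (F4) gives, for every word $\omega$,
\begin{equation}
\Pr[Z\in G_\sigma\text{ and }\omega\text{ occurs in }\alpha(Z)]\leq k\epsilon. \label{eq:spread}
\end{equation}

With probability at least $1-23\eta$, we have $z,z'\in G_\sigma$ and $\alpha(z)[i]=\alpha(z')[i]$. Fixing the best $z'$ for each $(i,v)$ yields maps $h_i:\Sigma\to\Zb^k$ such that, for uniform $i$,
\begin{equation*}
\Pr[Z\in G_\sigma\text{ and }\alpha(Z)[i]=h_i(Z_i)]\geq1-23\eta.
\end{equation*}
Let $E(z)\triangleq\{i:\alpha(z)[i]\neq h_i(z_i)\}$ and $G_1\triangleq\{z\in G_\sigma:|E(z)|\leq m/10\}$. Markov's inequality gives $\nu(G_1)\geq1-230\eta>3/4$.

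\smallskip
\textit{(Step 2: An exact labelling of many vectors.)}
This step is a self-correction argument in the spirit of~\cite{blr}. Call $(y,z)\in G_1^2$ \textit{faithful} if $A(y,z)=\{i:\alpha(y)[i]=\alpha(z)[i]\}$.

By (F5), a normal pair in $G_1^2$ is faithful if $\alpha(y)$ and $\alpha(z)$ share no word, and if $A(y,z)$ meets each of $E(y)$ and $E(z)$ in at most $(0.1+\eta)m/q$ coordinates. By (F1) and \eqref{eq:spread}, two independent draws from $\nu$ thus form an unfaithful pair in $G_1^2$ with probability at most $(k^2+3)\epsilon$. Let $G$ be the set of $y\in G_1$ with
\begin{equation*}
\Pr[Z\in G_1\text{ and }(y,Z)\text{ is unfaithful}]<1/(8q).
\end{equation*}
Then $\nu(G)\geq3/4-8q(k^2+3)\epsilon\geq1/2$.

Let $M$ be the set of coordinates $i$ such that
\begin{equation}
\Pr[Z\in G,\ Z_i=v]\geq1/(4q)\quad\text{for all }v\in\Sigma. \label{eq:common}
\end{equation}
Each $i\notin M$ contributes at least $1/(16q)$ to the left side of (F2), whose right side is at most $1/4$. So $|M|\geq m-4q\geq0.99m$.

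Take $y,y'\in G$ and $i\in M$. By \eqref{eq:common}, some $z\in G$ with $z_i=y_i$ forms a faithful pair with both $y$ and $y'$. It follows that $y_i=y'_i$ if and only if $\alpha(y)[i]=\alpha(y')[i]$. Hence, there are injections $g_i:\Sigma\to\Zb^k$ with
\begin{equation}
\alpha(z)[i]=g_i(z_i)\quad\text{for all }z\in G,\ i\in M. \label{eq:partial}
\end{equation}

\smallskip
\textit{(Step 3: All vectors.)}
We first show that $q=b^k$. Otherwise, for each $i\in M$, some $\rho_i\in\Zb^k$ lies outside the image of $g_i$. Consider the test of arity $k$ that requires $w[i]\neq\rho_i$ for all $i\in M$. Take $H$ from (P4) with $\lambda=100b^k$, so that $|H|=O(q\log^3q)$. As $|H|k\epsilon<1/2$, \eqref{eq:spread} gives $z\in G$ such that $\alpha(z)$ has no word in $H$. This tuple passes by \eqref{eq:partial}. However,
\begin{equation*}
p_H(\alpha(z))=(1-b^{-k})^{|M|}<e^{-m/\lambda},
\end{equation*}
which is a contradiction. So $q=b^k$, and $g_i$ is a bijection for each $i\in M$.

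Next, fix any $y\in S$. Consider a test of arity $3k$, whose variables form a $k$-tuple followed by $k$ pairs. For $i\in M$, the formula $\Phi_i$ states that if the $k$-tuple equals $g_i(y_i)$, then each pair has equal entries. The other formulas are always true. Take a new set $H$ from (P4) with $\lambda=100q$. Again, $|H|=O(q\log^3q)$.

Since $(1+k|H|+|H|^2)\epsilon<1/2$, there is $z\in G$ such that $(y,z)$ is normal, $\alpha(z)$ has no word in $H$, and $\pi\triangleq\Pi(y,z)$ joins no two words of $H$. Let $w$ consist of $\alpha(z)$ followed by a generating forest of $\pi$. If $i\in M$ and $\alpha(z)[i]=g_i(y_i)$, then $z_i=y_i$ by \eqref{eq:partial}, and so $i\in F(\pi)$. Thus, $w$ passes.

For $i\in M$, let $V_i$ be the event that $\xi_i$ maps $\alpha(z)$ to $g_i(y_i)$. Both $V_i$ and $U_i(\pi)$ are cosets of probability $1/q$. If they differ, the $i$-th factor of $p_H(w)$ is at most $1-1/(2q)$. As $p_H(w)\geq e^{-m/(100q)}$, they differ for at most $m/50$ coordinates. So $V_i=U_i(\pi)$ on a set $M_y\subseteq M$ of size at least $0.97m$.

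For $i\in M_y$, the value $\xi_i(\alpha_s(z))$ is constant on $U_i(\pi)$. The block of $\alpha_s(z)$ in $\pi$ must therefore contain a word of $H$. This word is unique, and we call it $\beta_s(y)$. Then $\beta(y)[i]=g_i(y_i)$ for all $i\in M_y$.

Now take any $i\in M$. By \eqref{eq:common} and (F1), there is $z'\in G$ such that $z'_i=y_i$, the pair $(y,z')$ is normal, and $|A(y,z')\cap M_y|\geq2m/(3q)$. The tuples $\beta(y)$ and $\alpha(z')$ agree on this intersection. By (F5), they also agree at $i$. Hence,
\begin{equation}
\beta(y)[i]=g_i(y_i)\quad\text{for all }y\in S,\ i\in M. \label{eq:allvectors}
\end{equation}

\smallskip
\textit{(Step 4: All coordinates.)}
By \eqref{eq:allvectors}, the columns $\beta(Z)[i]$ with $i\in M$ are pairwise independent and uniform on $\Zb^k$. Consider an event $\beta_s(Z)=\omega$ for a fixed word $\omega$, or an event $\beta_s(Z)=\beta_{s'}(Z)$ for $s\neq s'$. It requires $|M|$ pairwise independent events of probability $1/b$ to occur together. By Chebyshev's inequality, its probability is at most $1/|M|\leq2/m$.

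Fix $y\in S$. Except with probability $2\epsilon+4k^2/m<1/(2q)$, the pair $(y,Z)$ is normal, $|A(y,Z)\cap M|\geq2m/(3q)$, and the words of $\beta(Z)$ are distinct and absent from $\beta(y)$. In that case, \eqref{eq:allvectors} and (F5) give
\begin{equation}
A(y,Z)=\{i\in[m]:\beta(y)[i]=\beta(Z)[i]\}. \label{eq:final}
\end{equation}

Take any $y,y'\in S$ and $i\in[m]$. Since $\Pr[Z_i=y_i]=1/q$, some value of $Z$ with $Z_i=y_i$ satisfies \eqref{eq:final} for both $y$ and $y'$. So $y_i=y'_i$ if and only if $\beta(y)[i]=\beta(y')[i]$. Every symbol occurs at coordinate $i$ in $S$. Thus, $g_i(y_i)\triangleq\beta(y)[i]$ defines an injection $\Sigma\to\Zb^k$, which is a bijection as $q=b^k$.
\end{IEEEproof}

\section{Random vs Deterministic Index Codes}
We now use the congruence (P1), which has played no part in the converse so far.

\begin{theorem}\label{thm:key}
In the setting of Theorem~\ref{thm:structure}(b), suppose that the key is uniform on a set of size $L$. Then $d$ divides $L$. In particular, the code is not deterministic.
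\end{theorem}

\begin{IEEEproof}
Fix a codeword, and let $\mathcal P$ be the set of message--key pairs that produce it. Given the codeword, $(X,Y)$ is uniform on $\mathcal P$. Take $\beta$ from Theorem~\ref{thm:structure}. Each $X_i$ is conditionally uniform and each $g_i$ is a bijection, so each symbol of the word $\beta_1(X)$ is conditionally uniform on $\Zb$. Counting zeros gives
\begin{equation*}
m|\mathcal P|=\sum_{(x,y)\in\mathcal P}b\,n_0(\beta_1(x))\equiv(m-1)|\mathcal P|\pmod d,
\end{equation*}
where the congruence is (P1). So $d$ divides $|\mathcal P|$. Summing over all codewords shows that $d$ divides $q^mL$. As $q=b^k$ is coprime to $d$, the claim follows.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:key} also excludes keys made of any fixed number of independent uniform symbols of $\Sigma$, even when the encoder is non-linear. For $(b,d)=(2,3)$, it excludes any fixed number of fair coin tosses. The two corollaries below hold for such encoders as well as for deterministic ones.
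\end{remark}

\subsection{Alphabet size}

\begin{corollary}\label{cor:alphabet}
Let $m$ be sufficiently large, and let $t=2\lceil6\log m\rceil-1$. Some instance with $m$ messages has a random binary code secure at level $t$, while each of its deterministic codes secure at level $t$ has $q=\Omega(m/\log^4m)$.
\end{corollary}

\begin{IEEEproof}
Take $(b,d)=(2,3)$ and $r=\lceil6\log m\rceil$. Then $Q=\Theta(m/\log^4m)$. For $2\leq q\leq Q$, we have $cm/(rq)\geq\log^3(m/t)\geq2$ and $2^r\geq m^6\geq q^6$. So $(q,r)$ is admissible. Apply Theorems~\ref{thm:structure}(a) and~\ref{thm:key}.
\end{IEEEproof}

The construction of Ong et al.\ gives a deterministic code for the same instance over a field of size less than $2m$. Hence, no general method of removing keys can improve on its alphabet size by more than a factor $O(\log^4m)$.

\begin{remark}
The same proof with $(b,d)=(6,5)$ gives an instance with a random code over six symbols that is secure at the level $t$ above. No power of $6$ is the size of a field. So every code over a field that is secure at this level has $q=\Omega(m/\log^4m)$, whatever key it uses.
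\end{remark}

\subsection{Security level}

\begin{corollary}\label{cor:level}
There is an absolute constant $c'>0$ with the following property. For all integers $q_0\geq2$ and $m\geq q_0^7/c'$, some instance with $m$ messages has a random binary code secure at level
\begin{equation*}
t=\big\lfloor c'm/(q_0\log^3q_0)\big\rfloor,
\end{equation*}
but no deterministic code with $q\leq q_0$ that is secure at level~$1$.
\end{corollary}

\begin{IEEEproof}
Take $(b,d)=(2,3)$ and $c'\leq c$. Then $t\geq1$, and $m/t$ lies between $q_0\log^3q_0/c'$ and twice this value. Hence, $\log(m/t)\leq(5+\log(1/c'))\log q_0$, and so $Q\geq q_0$ when $c'$ is small enough. As $cm\geq q_0^7$, the pair $(q,1)$ is admissible for all $2\leq q\leq q_0$. Apply Theorems~\ref{thm:structure}(a) and~\ref{thm:key}.
\end{IEEEproof}

The level $t$ in Corollary~\ref{cor:level} cannot be raised to $8m/q_0$. At that level, $K_{\min}>8m/q_0$, and Proposition~\ref{prop:upper}(i) would apply to the power of two in $(q_0/2,q_0]$. For fixed $q_0$, Proposition~\ref{prop:upper}(ii) also shows that any instance with the properties in Corollary~\ref{cor:level} must have $2^{\Omega(m)}$ receivers.

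\subsection{Scope of the separation}
Our converse uses exact decoding and exact security, and we make no claim when a small error or leakage is allowed. It also concerns alphabets of bounded size. Such a bound is unavoidable for an eavesdropper who may hold any $t$ messages, by~\cite[Theorem~1]{ong}. We do not address whether keys help against an arbitrary collection of message subsets when the alphabet is unrestricted. Finally, we do not know whether Corollary~\ref{cor:alphabet} holds for instances with polynomially many receivers.

\end{document}
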